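\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Top}{top}

\title{Refereed Learning in One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canetti, Linder and Wagaman showed that two provers, at least one of them
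honest, can help an efficient verifier choose between two black-box models
using very few queries to the ground truth. The chosen model is within a
factor $1+\eps$ of the better one for the zero-one loss, and within $3+\eps$
for metric losses. Their proof builds a sampler on top of a many-round
protocol for certifying sums.

We give a short proof that uses neither tool. The verifier sends a hash
function that ranks the domain, each prover names the highest-ranked points,
and the verifier keeps the best of the two lists. A dishonest prover cannot
change the result, so the analysis reduces to one variance computation and
the triangle inequality. The protocol has one round, meets the original
complexity bounds, and achieves the factor $1+\eps$ for every metric loss.
\end{abstract}

\tableofcontents

\section{Introduction}

Deciding which of two machine learning models is more accurate takes
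ground-truth labels, and each label may cost an experiment. A label is
informative only at a point where the models disagree. If both models are
good, such points can be too rare for an efficient learner to find. A powerful
prover can find them, but it may report only those that favor one model.

Canetti, Linder and Wagaman~\cite{CLW} introduced \emph{refereed learning} to
address this problem. The learner, also called the verifier, consults two
provers and knows that at least one is honest. It has query access to a ground
truth $f$, to two models $h_0,h_1$ on $\zo^d$, and to the mass function of a
distribution $\cD$. Their main theorem \cite[Section~4.1]{CLW} says that, with
probability $1-\beta$, the verifier can select a model whose zero-one loss is
at most $1+\eps$ times the smaller loss. The provers never query $f$, and the
verifier queries it $O((1+\eps^{-2})\log\frac1\beta)$ times. For
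probabilities with $\lambda$ bits of precision, the communication and verifier
runtime are
\begin{equation}\label{eq:clw}
\lambda\,\bigl(1+\tfrac1\eps\bigr)^2\log\bigl(1+\tfrac1\eps\bigr)
\log\tfrac1\beta\cdot\poly d .
\end{equation}
A second theorem gives the factor $3+\eps$ for metric losses at the same cost
\cite[Section~4.2]{CLW}. If the provers may also query $f$, a single verifier
query suffices \cite[Section~4.3]{CLW}.

Their proof has several layers. A $d$-round bisection game, analyzed by two
inductions, certifies sums over the domain. An inverse-CDF sampler plays this
game to check each sample, and a total variation estimate controls its
rounding error. Each of the two theorems then has its own statistical test.

\subsection{This work}

We show that no sum has to be certified. It suffices to ask the provers for
the \emph{best} points under a random ranking, since the verifier can compare
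two answers to that question by itself.

\subsubsection{Our results}

One protocol gives both theorems of \cite{CLW}.

\begin{theorem}[Theorem~\ref{thm:main} and Corollary~\ref{cor:one}, informal]
For every metric loss, there is a one-round refereed learning protocol with
multiplicative error $1+\eps$ and failure probability $\beta$. The provers do
not query $f$, and the verifier queries it $O((1+\eps^{-2})\log\frac1\beta)$
times. The communication and verifier runtime are within~\eqref{eq:clw}. If
the provers may query $f$, a second round reduces the verifier to one query.
\end{theorem}

Besides lowering $3+\eps$ to $1+\eps$, the one-round protocol removes the
factors $\lambda$ and $\log(1+\frac1\eps)$ from the communication. As in
\cite{CLW}, an honest prover reads $h_0,h_1$ and $\cD$ on the whole domain.
We do not recover the auxiliary tools of \cite{CLW}: our verifier obtains
neither exact sums nor independent samples.

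\subsubsection{Our techniques}

\paragraph{Zero-one loss and the uniform distribution.}
Suppose first that $\cD$ is uniform and that the models disagree on many
points. The verifier sends a pairwise independent hash function and asks for
the $k=O(1+\eps^{-2})$ disagreement points with the largest hash values. It
pools the two replies and keeps the best $k$ disagreement points. The honest
prover has supplied the true top $k$, and nothing that the other prover adds
can displace them. By a variance bound, these points are representative
enough to compare the models.

\paragraph{General distributions and metrics.}
As in \cite{CLW}, we weight a point $x$ by its probability times the distance
between $h_0(x)$ and $h_1(x)$. A heavy point must be able to count several
times. Each point therefore gets $k$ \emph{tickets} of decreasing priority,
and we rank the tickets. A selected ticket scores the difference between the
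two losses at its point, divided by the distance between the two predictions.
The triangle inequality keeps this score in $[-1,1]$, and its weighted sum is
exactly the difference between the two overall losses. This identity gives the
factor $1+\eps$. The statistic in \cite{CLW} divides by the sum of the two
losses instead.

\subsection{Related work}

The closest work is \cite{CLW}, from which we take the model, the weights, and
the query delegation argument of Corollary~\ref{cor:one}. We compare with its
March 2026 version. That version already includes simplifications credited to
Bun and to Mazor, and it is the simplest earlier proof that we know. For
competing provers in general, see \cite{FK97,CRR13}. Keeping the better of two
competing witnesses is a familiar device in the study of symmetric
alternation~\cite{RS98}. Single-prover protocols for evaluating models, with
additive error, appear in \cite{GRSY21,CMP26}.

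Our sampling ingredients are standard, and the contribution is to use them in
place of the interactive machinery of \cite{CLW}. Pairwise independent
hashing~\cite{CW79} has long been used to count with the help of an oracle or
a prover~\cite{Sto83,GS86}. Samples formed from the $k$ extreme hash values,
and the fact that they can be merged, come from sketching~\cite{Bro97,BJKST02}.
Pavan et al.~\cite{PVBM21} compute such samples with an NP oracle. With one
ticket per point, our ranking is the priority sampling of Duffield, Lund and
Thorup~\cite{DLT07}. Thorup~\cite{Tho13} showed that pairwise independence
suffices for these schemes by comparing them with sampling at a fixed
threshold. Lemma~\ref{lem:top} is a variant of his results and uses that idea;
the extra tickets let us treat weights as easily as the unweighted case.

The tickets themselves amount to a divisor method of
apportionment~\cite{BY82} with random offsets. Related randomized methods are
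studied in \cite{GPP22,CCSTV24}. Importance weighting of labels for model
comparison is known from active learning~\cite{BDL09,SLS12}.

\subsection{Organization}

Section~\ref{sec:framework} recalls the model. Section~\ref{sec:tools} proves
the one lemma that we need, and Section~\ref{sec:protocols} proves the main
theorem. Section~\ref{sec:ext} contains two remarks on arithmetic.

\section{Framework for refereed learning}\label{sec:framework}

Let $\ell$ be a metric on a set $\cY$. The main example is the \emph{zero-one
metric}, in which distinct labels are at distance $1$. Given
$f,h_0,h_1:\zo^d\to\cY$ and a distribution $\cD$ on $\zo^d$, write
\[
\ell_s(x)=\ell(h_s(x),f(x))
\qquad\text{and}\qquad
\cL_s=\sum_x \cD(x)\,\ell_s(x)
\qquad (s\in\zo).
\]
The oracle $Q_\cD$ returns $\cD(x)$ on input $x$. A metric or a distribution
is \emph{$\lambda$-precise} if its values are multiples of $2^{-\lambda}$
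smaller than $2^\lambda$.

\begin{definition}[Refereed learning protocol {\cite[Section~4]{CLW}}]
Let provers $\cP_0,\cP_1$ have query access to $h_0,h_1,Q_\cD$, and let a
verifier $\cV$ have query access to these and to $f$. They form an
\emph{$(\alpha,\beta)$-refereed learning protocol} for a class of
distributions, with respect to $\ell$, if the following holds for all
$f,h_0,h_1$ and all $\cD$ in the class. Whenever at least one prover follows
the protocol, the verifier's output $\rho\in\zo$ satisfies
\[
\Pr\bigl[\cL_\rho\le\alpha\min(\cL_0,\cL_1)\bigr]\ge1-\beta .
\]
\end{definition}

A \emph{round} is a message from the verifier followed by a reply from each
prover. Runtimes are for a random-access machine that pays for arithmetic by
the bit, and evaluating $\ell$ is charged like an oracle call. Logarithmic
factors in complexity bounds are taken to be at least $1$.

\section{Tools for refereed learning}\label{sec:tools}

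Choose $A\in\F_2^{d\times d}$ and $c\in\F_2^d$ uniformly and independently.
The \emph{offset} $r(x)\in[0,1)$ of a point $x\in\zo^d$ is the number whose $d$
binary digits are $Ax+c$. Each offset is uniform on the multiples of $2^{-d}$
in $[0,1)$. The offsets are pairwise independent: for $x\ne y$ the difference
$A(x+y)$ is uniform, and $Ax+c$ is uniform given $A$.

\begin{definition}[Tickets and winners]\label{def:tickets}
Fix $k\in\N$, offsets $r$, and weights $w:\zo^d\to[0,\infty)$. A point $x$
owns the \emph{tickets} $(x,1),\dots,(x,k)$, and ticket $(x,j)$ has
\emph{priority}
\[
\frac{w(x)}{j-r(x)} .
\]
Rank all tickets by decreasing priority, breaking ties lexicographically. For
nonempty $X\subseteq\zo^d$, let $\Top(X)$ be the first $k$ tickets among those
owned by points of $X$. Put $B=\Top(\zo^d)$, and call a point a \emph{winner}
if it owns a ticket in $B$.
\end{definition}

There are at most $k$ winners. Since the tickets of $B$ precede all others,
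\begin{equation}\label{eq:merge}
\Top(X)=B\qquad\text{for every $X$ that contains all the winners.}
\end{equation}
Next we show that $B$ estimates weighted averages.

\begin{lemma}[Top tickets are representative]\label{lem:top}
Fix $k$, weights $w$ with $W=\sum_x w(x)>0$, and $g:\zo^d\to[-1,1]$. Let
$\mu=\frac1W\sum_x w(x)g(x)$. With probability at least $3/4$ over the offsets,
\[
\Bigl|\sum_{(x,j)\in B}g(x)-k\mu\Bigr|\le 8\sqrt k .
\]
\end{lemma}

\begin{proof}
We compare $B$ with the set $T$ of tickets of priority at least $W/k$. Put
$q(x)=kw(x)/W$, so that $\sum_x q(x)=k$. Ticket $(x,j)$ is in $T$ exactly when
$j\le q(x)+r(x)$. As $q(x)+r(x)<k+1$, the number of tickets of $x$ in $T$ is
\[
n(x)=\lfloor q(x)+r(x)\rfloor .
\]
If $\theta$ is the fractional part of $q(x)$, then $n(x)$ is
$\lfloor q(x)\rfloor$ plus a Bernoulli variable of mean
$2^{-d}\lfloor 2^d\theta\rfloor$. Hence $|\Ex n(x)-q(x)|\le2^{-d}$ and
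$\Var n(x)\le\theta\le q(x)$.

For any fixed $\varphi:\zo^d\to[-1,1]$, the error
$e(\varphi)=\sum_x\varphi(x)(n(x)-q(x))$ therefore has mean in $[-1,1]$. By
pairwise independence, its variance is at most $\sum_x q(x)=k$. Thus
$\Ex[e(\varphi)^2]\le k+1\le2k$, and Markov's inequality gives
$\Pr[|e(\varphi)|>4\sqrt k]\le1/8$. Take $\varphi=g$ and $\varphi=1$. With
probability at least $3/4$, we have both
\[
\Bigl|\sum_{(x,j)\in T}g(x)-k\mu\Bigr|\le4\sqrt k
\qquad\text{and}\qquad
\bigl||T|-k\bigr|\le4\sqrt k .
\]
Finally, $B$ and $T$ are initial segments of the same ranking, so they differ
in exactly $\bigl||T|-k\bigr|$ tickets. Each of these changes the sum by at
most $1$.
\end{proof}

\section{Refereed learning protocols}\label{sec:protocols}

\subsection{Refereed learning for zero-one and metric loss functions}

\begin{theorem}[One-round refereed learning]\label{thm:main}
Fix $\lambda\in\N$ and a range $\cY$ with a $\lambda$-precise metric $\ell$.
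There is a one-round protocol that, on inputs $d\in\N$, $\eps>0$ and
$\beta\in(0,1)$, is a $(1+\eps,\beta)$-refereed learning protocol for all
$\lambda$-precise distributions with respect to $\ell$. Writing
$m=(1+\eps^{-2})\log\frac1\beta$, its costs are as follows.
\begin{itemize}
\item The verifier makes $O(m)$ queries to each of $f,h_0,h_1,Q_\cD$.
\item The communication is $O(md+d^2\log\frac1\beta)$ bits.
\item The verifier runs in time $O(\lambda md^2\log(1+\frac1\eps))$, apart
from forming $O(m)$ products $\cD(x)\cdot\ell(h_0(x),h_1(x))$.
\end{itemize}
\end{theorem}

The products are trivial for the zero-one metric. For other metrics the
protocol of \cite{CLW} forms them too, and Section~\ref{sec:ext} shows how to
avoid them.

\begin{proof}
Define
\[
\Delta(x)=\ell(h_0(x),h_1(x)),\qquad
w(x)=\cD(x)\Delta(x),\qquad
g(x)=\frac{\ell_1(x)-\ell_0(x)}{\Delta(x)},
\]
with $g(x)=0$ when $\Delta(x)=0$. The weights $w$ do not involve $f$, so the
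provers can compute them. Set $k=\lceil81(1+2/\eps)^2\rceil$ and
$t=\lceil8\ln\frac1\beta\rceil$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{protocol}[One-round refereed learning]\label{prot:main}
Run $t$ trials in parallel, with independent coins.
\begin{enumerate}
\item $\cV$: Send random $A,c$, which define the offsets, to both provers.
\item $\cP_b$, for each $b\in\zo$: Send the set $X_b$ of winners
(Definition~\ref{def:tickets}).
\item $\cV$: Read at most $k$ points from each prover, treating a malformed
or missing reply as empty. Compute
\[
Z=\sum_{(x,j)\in\Top(X_0\cup X_1)}g(x),
\]
evaluating each term to within $1/k$. Vote $0$ if $Z>0$, and $1$ otherwise.
\end{enumerate}
The verifier outputs the majority vote, breaking a tie arbitrarily.
\end{protocol}
\end{minipage}}
\end{center}

\emph{Soundness.} If neither loss exceeds $1+\eps$ times the other, both
outputs are acceptable. Suppose that $\cL_1>(1+\eps)\cL_0$; the other case is
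the same with signs reversed. The triangle inequality gives
\[
|\ell_1(x)-\ell_0(x)|\le\Delta(x)\le\ell_0(x)+\ell_1(x).
\]
By the left inequality, $|g|\le1$ and $\sum_x w(x)g(x)=\cL_1-\cL_0>0$. In
particular, $W=\sum_xw(x)$ is positive. By the right inequality,
$W\le\cL_0+\cL_1$. Therefore
\[
\mu=\frac{\cL_1-\cL_0}{W}\ \ge\ \frac{\cL_1-\cL_0}{\cL_1+\cL_0}
\ >\ \frac{\eps}{2+\eps}\ \ge\ \frac9{\sqrt k}.
\]
The honest prover sends all the winners. So $\Top(X_0\cup X_1)=B$ in every
trial by~\eqref{eq:merge}, whatever the other prover does. When the event of
Lemma~\ref{lem:top} occurs, we have
\[
Z\ge k\mu-8\sqrt k-1>\sqrt k-1\ge0,
\]
and the trial votes $0$. This event has probability at least $3/4$ and depends
only on the coins of that trial. By Hoeffding's inequality, the probability
that it occurs in at most half of the trials is at most
$e^{-2t(1/4)^2}\le\beta$.

\emph{Costs.} Note that $kt=O(m)$. A trial exchanges $O(d^2+kd)$ bits, and the
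verifier queries its oracles only at the at most $2k$ listed points. Removing
duplicates and computing offsets takes time $O(kd^2)$. To find the top $k$
tickets, the verifier keeps the next unused ticket of each listed point in a
heap. The heap has at most $2^d$ entries, so this takes $O(kd)$ comparisons.
Each comparison cross-multiplies $O(\lambda)$-bit weights with
$O(d+\log k)$-bit denominators, in time $O(\lambda(d+\log k))$. Each of the
$k$ terms of $Z$ takes time $O(\lambda\log k)$ by long division. A trial thus
takes time $O(\lambda kd(d+\log k))$, which gives the stated bound.
\end{proof}

\subsection{Offloading queries to the provers}

The last step is the delegation argument of \cite[Section~3.2]{CLW}. It takes
only one round here because the query points are all known at once.

\begin{corollary}[A single query]\label{cor:one}
In the setting of Theorem~\ref{thm:main}, suppose that the provers may also
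query $f$ and that labels are encoded in $\sigma$ bits. Then a two-round
protocol has the same guarantee, with at most one verifier query in total. An
honest prover makes $O(m)$ queries to $f$. The communication and verifier
runtime grow by an additive $O(m(d+\lambda+\sigma))$.
\end{corollary}

\begin{proof}
After Step~2 of Protocol~\ref{prot:main}, the verifier sends all $O(m)$ listed
points to both provers. Each prover returns a table of the values of
$f,h_0,h_1,Q_\cD$ at those points. If the tables agree, or only one is well
formed, the verifier uses that table. Otherwise it queries one entry on which
they differ, and uses the table that has this entry right. In every case it
holds the honest prover's table, from which it carries out Step~3.
\end{proof}

\section{Extensions of the protocol}\label{sec:ext}

\paragraph{Avoiding long multiplications.}
For a general metric, the runtime can be kept linear in $\lambda$ with all
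products included. Let $\widehat\cD(x)$ be $\cD(x)$ rounded up to a power of
two, leaving $0$ unchanged. Use the weights $\widehat\cD(x)\Delta(x)$, which
need only a shift, and multiply $g(x)$ by $\cD(x)/\widehat\cD(x)\in[0,1]$,
where $0/0=0$. Then $w(x)g(x)$ is unchanged, $|g|\le1$ still holds, and $W$ at
most doubles. So the proof of Theorem~\ref{thm:main} applies with $4k$ in
place of $k$. Since $g(x)$ is needed only to within $1/k$, the new factor can
be truncated to $O(\log k)$ bits before it multiplies $\ell_1(x)-\ell_0(x)$.
Each term of $Z$ then still takes time $O(\lambda\log k)$.

\paragraph{Arbitrary precision.}
The proof of Theorem~\ref{thm:main} uses $\lambda$ only to bound the runtime.
If the parties can do exact arithmetic on oracle answers, then the soundness,
query and communication bounds hold for every distribution and every metric,
with no additive error. Applying the proof of Corollary~\ref{cor:one} to $f$
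alone then leaves the verifier with at most one query to $f$, for
$O(m(d+\sigma))$ more bits of communication.

\end{document}
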